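\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\allowdisplaybreaks

\begin{document}
\title{\Large\bf Private Rank Aggregation beyond Randomized Response:\\ Minimax Rates and an Exact Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Surveys and recommender systems often ask each of $L$ users to compare a fraction $p$ of the pairs among $m$ items, and each user chooses a privacy level $\epsilon_l$ for her answers. Xu, Sun and Cheng determined, up to a logarithmic factor, how well the preference vector can be estimated when every answer passes through randomized response. We show that the same privacy guarantee allows an error that is smaller by a factor of up to $\sqrt{mp}$, still without a trusted curator. We determine the minimax $\ell_2$ and $\ell_\infty$ rates over all private protocols, including fully interactive ones, for every $m$, $L$, $p$ and every profile of privacy levels. There is no logarithmic gap and no log-concavity assumption. We also close the logarithmic gap for randomized response itself. Finally, we find the exact asymptotic minimax constant for squared error in the high-privacy regime. It is attained by a mechanism that orders the items at random and releases one bit per item. Its optimality follows from positive definiteness of the density of the comparison model, which holds for the Bradley--Terry--Luce, Thurstone--Mosteller and Dawkins models.
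\end{abstract}

\section{Introduction}

Pairwise comparisons are a convenient way to learn what a population thinks of a collection of products, policies or candidates. They also expose the opinions of individual respondents. A respondent who does not trust the analyst can randomize her answers before sending them, and different respondents may want different amounts of protection. The statistical question is how much accuracy this protection has to cost.

\citet{xu} study this question for $L$ users and $m$ items with preference vector $\bt^\star$. Each user compares each pair with probability $p$ and prefers $i$ to $j$ with probability $F(\theta_i^\star-\theta_j^\star)$. Every answer of user $l$ is protected at level $\epsilon_l$ by randomized response (RR; \citealp{warner}). For log-concave $F$, their Theorems 1 and 2 give an estimator for which, with high probability,
\begin{equation}\label{old}
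\frac{\|\widehat\bt-\bt^\star\|_2}{\sqrt m}\vee\|\widehat\bt-\bt^\star\|_\infty\lesssim\sqrt{\frac{\log m}{N_{\rm RR}}},
\qquad N_{\rm RR}=mp\sum_{l=1}^L\Big(\frac{e^{\epsilon_l}-1}{e^{\epsilon_l}+1}\Big)^2 .
\end{equation}
They write $N_{\rm RR}$ as $mLpB(\bm\epsilon)$. Their Theorem 3 is a lower bound of order $N_{\rm RR}^{-1/2}$ for estimators computed from the RR output.

That lower bound concerns one mechanism. A user holds about $mp$ answers involving each item, and RR adds noise to every one of them. She can give each answer the same protection with much less noise if she first combines her answers on her own device. This paper determines how much can be gained in this way. There are three contributions.
\begin{itemize}
\item[1] We find the minimax rates over all protocols that protect each answer of user $l$ at level $\epsilon_l$ (Theorems \ref{upper} and \ref{lower}). The effective sample size is
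\[
N=mp\sum_{l=1}^L\min\{1,(1+mp)\epsilon_l^2\}.
\]
It is always at least $N_{\rm RR}$, and under strong privacy it is larger by a factor of order $1+mp$. The minimax mean squared error is of order $1\wedge N^{-1}$, and the $\ell_\infty$ rate solves an explicit equation. One non-interactive procedure attains both rates.
\item[2] We close the logarithmic gap in the original experiment. From RR data, the normalized $\ell_2$ rate is $N_{\rm RR}^{-1/2}$ and the $\ell_\infty$ rate is $\sqrt{\log m/N_{\rm RR}}$ (Theorem \ref{rr}).
\item[3] In the high-privacy regime we determine the exact local and global minimax constants for squared error, and give a mechanism that attains them (Theorem \ref{exact}). For closely matched items the optimal mean squared error is asymptotic to $3/\{F'(0)^2m^2p^2\sum_l\epsilon_l^2\}$. The local minimax risk from RR data is asymptotically at least $mp/3$ times as large.
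\end{itemize}

\subsection{Related Work}

Our results draw on two lines of research.

\noindent\textbf{Private Ranking and Noisy Counts.} Besides \citet{xu}, \citet{chowdhury} analyze RR for preference data. With a trusted curator, one comparison per observed pair and one privacy level, \citet{score} study the $\ell_2$ risk, and \citet{ccw} obtain the $\ell_\infty$ and top-$K$ rate $\sqrt{\log m/(mp)}+\log m/(mp\epsilon)$. \citet{xia} extend the entrywise analysis to smaller budgets and develop inference. The setting of these three papers corresponds to $L=1$ below, although the last two also hide which pairs were compared. Adding Laplace noise to counts is not new: see \citet{karwa} and \citet{mandal} for graph degrees, and Algorithm 2 of \citet{ccw} for win counts. Charging each edge to only one endpoint is a known device in private graph analysis \citep{imola}. To our knowledge, the optimal rates for many untrusting users with different budgets have not appeared before. Neither has the fact that charging edges by a suitable random order attains the exact minimax constant.

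\noindent\textbf{Distributed Privacy and Efficiency.} Our privacy model is an instance of federated differential privacy, with a user as a server and an answer as a record. For nonparametric regression, \citet{ccv} obtain rates that sum the information of heterogeneous servers, using the van Trees inequality. The form of our rates and our $\ell_2$ lower bound follow this pattern. We use the standard factorization of interactive transcripts, as in \citet{barnes}. Exact efficiency under local privacy has been studied for a parameter of fixed dimension \citep{steinberger,kalinin,amorino}. From the first two of these papers we take the idea of a pilot round, and from the second the use of signs centered at the pilot. Here the dimension grows, each user holds many separately protected records, and the main step is an extremal problem over tournaments.

\subsection{Paper Organization}
Section \ref{pre} sets up the model and Section \ref{mech} describes the mechanisms. Section \ref{main} contains the theorems. The supplement discusses their scope and gives all proofs.

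\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, $d=mp$ and $\bm P=\bm I-\bm1\bm1^T/m$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The constants $c$ and $C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $F$ and on the bound $\kappa$ introduced below. For a matrix $\bm A$, we write $\|\bm A\|$, $\|\bm A\|_F$ and $\bm A^+$ for its operator norm, Frobenius norm and pseudoinverse.

\section{Preliminaries on the Comparison Model}\label{pre}

Let $m\ge3$, $L\ge1$, $p\in(0,1]$ and $\epsilon_1,\dots,\epsilon_L\in(0,\infty)$. For $i<j$ and $l\in[L]$, let
\[
a_{ij}^{(l)}\sim\mathrm{Bern}(p),\qquad y_{ij}^{(l)}\sim\mathrm{Bern}\big(F(\theta_i^\star-\theta_j^\star)\big),
\]
all independent. Put $a_{ji}^{(l)}=a_{ij}^{(l)}$, $a_{ii}^{(l)}=0$ and $y_{ji}^{(l)}=1-y_{ij}^{(l)}$. User $l$ holds the answers with $a_{ij}^{(l)}=1$, and $d_i^{(l)}=\sum_ja_{ij}^{(l)}$ of them involve item $i$. As in \citet{xu}, the design $\bm a$ is public and $\bt^\star$ belongs to
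\[
\bm\Theta=\{\bt\in\mathbb R^m:\ \bm1^T\bt=0,\ \max_{i,j}|\theta_i-\theta_j|\le\kappa\}.
\]
The quantities $F$, $\kappa>0$, $p$ and $\bm\epsilon$ are known.

\begin{assumption}[Positivity]\label{A1}
The distribution function $F$ has an even continuous density $f$ that is positive on $[-\kappa,\kappa]$.
\end{assumption}

Let $f_-$ and $f_+$ be the minimum and maximum of $f$ on $[-\kappa,\kappa]$. Assumption \ref{A1} covers the models of \citet{xu} and does not require log-concavity. The logistic, normal and Laplace densities give the Bradley--Terry--Luce (BTL), Thurstone--Mosteller (TM) and Dawkins models.

\section{Private Release of Pairwise Rankings}\label{mech}

We first state the guarantee that RR provides. We then give two other mechanisms that provide it.

\subsection{The Privacy Guarantee}

A \emph{protocol} produces a transcript $T=(T_0,\dots,T_R)$, where $R$ is any finite number and the messages lie in standard Borel spaces. The initial message $T_0$ consists of $\bm a$ and independent public randomness. At each later step, the previous messages determine a user. She draws the next message from a distribution that depends only on those messages and on the answers she holds. A user may speak many times, and nobody else sees her raw answers.

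\begin{definition}\label{priv}
A protocol is $\bm\epsilon$-private if
\[
\PP(T\in S\mid T_0,\bm y)\le e^{\epsilon_l}\,\PP(T\in S\mid T_0,\bm y')
\]
for all $T_0$, all measurable $S$, all $l$, and all $\bm y,\bm y'$ that differ in one answer of user $l$.
\end{definition}

RR flips each answer of user $l$ with probability $1/(1+e^{\epsilon_l})$. It satisfies Definition \ref{priv}, and does so for no smaller levels. Under every $\bm\epsilon$-private protocol, as under RR, a group of $k$ answers of user $l$ is protected at level $k\epsilon_l$. In particular, the guarantee for a user's whole record in Section S.2 of \citet{xu} is preserved.

\subsection{Count and Priority Mechanisms}

Let the $\zeta_i^{(l)}$ be independent with density $e^{-|x|}/2$. In the \emph{count mechanism}, user $l$ releases
\begin{equation}\label{count}
z_i^{(l)}=\sum_{j\ne i}a_{ij}^{(l)}\Big(y_{ij}^{(l)}-\frac12\Big)+\mathbf 1\{d_i^{(l)}>0\}\frac{2\zeta_i^{(l)}}{\epsilon_l},\qquad i\in[m].
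\end{equation}
For $d\ge1$ and small $\epsilon_l$, the added noise has variance of order $\epsilon_l^{-2}$. A count reconstructed from debiased RR answers has variance of order $d\epsilon_l^{-2}$. This explains the improvement in the rate.

Each answer enters two of the counts in \eqref{count}, which doubles the scale of the noise. To reach the optimal constant, we charge each answer to one item. For a permutation $\sigma$ of $[m]$, write $j\prec_\sigma i$ if $\sigma(j)<\sigma(i)$. The \emph{priority mechanism} takes a public vector $\widetilde\bt\in\bm\Theta$ and a public distribution $\mu$ on permutations. User $l$ draws $\sigma_l\sim\mu$ independently of her data, and releases $\sigma_l$ and the bits
\begin{equation}\label{bits}
\beta_i^{(l)}=\sgn\Big[\sum_{j\prec_{\sigma_l}i}a_{ij}^{(l)}\big\{y_{ij}^{(l)}-F(\widetilde\theta_i-\widetilde\theta_j)\big\}+\frac{\zeta_i^{(l)}}{\epsilon_l}\Big],\qquad i\in[m].
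\end{equation}

\begin{lemma}\label{Lpriv}
Suppose that each user speaks once, using \eqref{count} or \eqref{bits}, where $\widetilde\bt$ and $\mu$ may depend on earlier messages. Then the protocol is $\bm\epsilon$-private.
\end{lemma}

\section{Optimal Private Rank Aggregation}\label{main}

Section \ref{rates} gives the minimax rates and Section \ref{const} gives the exact constant. Section \ref{rank} records a consequence for ranking recovery.

\subsection{Parameter Estimation}\label{rates}

Define
\begin{equation}\label{defrates}
n_l=d\min\{1,(1+d)\epsilon_l^2\},\qquad N=\sum_{l}n_l,\qquad
\Gamma(\delta)=\sum_{l}\min\{n_l\delta^2,(1+d)\epsilon_l\delta\}.
\end{equation}
The function $\Gamma$ increases continuously from $0$ to $\infty$. Let $\rho$ be the solution of $\Gamma(\rho)=\log m$.

\begin{lemma}\label{Lrates}
We have $\Gamma(t\delta)\le t\Gamma(\delta)$ for $0<t\le1$, and $\Gamma(N^{-1/2})=1$. Moreover,
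\[
\sqrt{\frac{\log m}{N}}\le\rho\le\frac{\log m}{\sqrt N},\qquad N\ge N_{\rm RR},\qquad 1\wedge\rho\le\sqrt{\frac{\log m}{N_{\rm RR}}}.
\]
\end{lemma}

Our estimator inverts the expected win counts. Let $G=F-1/2$ on $[-\kappa,\kappa]$, and extend $G$ continuously to $\mathbb R$ with slope $f(\kappa)$ outside this interval. Put
\[
\Psi_i(\bt)=\frac1m\sum_{j=1}^mG(\theta_i-\theta_j),\qquad\text{so that}\qquad\E\bm z^{(l)}=d\,\bm\Psi(\bt^\star).
\]

\begin{lemma}\label{Linv}
For every $\bm U\in\mathbb R^m$ there is a unique $\bt[\bm U]\perp\bm1$ with $\bm\Psi(\bt[\bm U])=\bm P\bm U$. It minimizes a smooth strongly convex function on $\bm1^\perp$. For all $\bt\in\bm\Theta$ and $q\in[2,\infty]$,
\[
\|\bt[\bm U]-\bt\|_q\le 2f_-^{-1}\|\bm U-\bm\Psi(\bt)\|_q .
\]
\end{lemma}

For a target accuracy $\delta$, average the messages as
\[
\bm U(\delta)=\frac{\sum_lu_l(\delta)\bm z^{(l)}}{d\sum_lu_l(\delta)},\qquad u_l(\delta)=\min\Big\{n_l,\frac{(1+d)\epsilon_l}{\delta}\Big\}.
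\]
The cap on the weights controls the exponential tails of the noise. If $\rho>1$, set $\overline{\bm U}=\bm U(N^{-1/2})$. Otherwise, let $\overline U_i$ be the point of $[U_i(\rho)-32\rho,\,U_i(\rho)+32\rho]$ closest to $U_i(N^{-1/2})$. The estimator $\widehat\bt$ is $\bt[\overline{\bm U}]$ with each coordinate clipped to $[-\kappa,\kappa]$.

\begin{theorem}\label{upper}
Under Assumption \ref{A1}, for every $\bt^\star\in\bm\Theta$,
\[
\frac1m\E\|\widehat\bt-\bt^\star\|_2^2\lesssim1\wedge\frac1N
\qquad\text{and}\qquad
\E\|\widehat\bt-\bt^\star\|_\infty\lesssim1\wedge\rho .
\]
Also, $\|\widehat\bt-\bt^\star\|_\infty\lesssim1\wedge\rho$ with probability at least $1-2m^{-3}$.
\end{theorem}

By Lemma \ref{Lrates}, these rates are never worse than \eqref{old}. When $mp\ge1$ and all users choose the same $\epsilon$, they are
\[
\frac1{\sqrt N}\asymp\frac1{\sqrt{mLp}}+\frac1{mp\epsilon\sqrt L},\qquad
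\rho\asymp\sqrt{\frac{\log m}{mLp}}+\frac{\sqrt{\log m}}{mp\epsilon\sqrt L}+\frac{\log m}{mLp\epsilon}.
\]
Thus the non-private $\ell_2$ rate survives down to $\epsilon\asymp(mp)^{-1/2}$, whereas RR loses it as soon as $\epsilon\to0$. For $L=1$, the rate $\rho$ is that of \citet{ccw}. The next theorem shows that no other protocol does better.

\begin{theorem}\label{lower}
Under Assumption \ref{A1}, every estimator $\widehat\bt$ computed from the transcript of an $\bm\epsilon$-private protocol satisfies
\[
\sup_{\bt\in\bm\Theta}\frac1m\E_{\bt}\|\widehat\bt-\bt\|_2^2\gtrsim1\wedge\frac1N
\qquad\text{and}\qquad
\sup_{\bt\in\bm\Theta}\E_{\bt}\|\widehat\bt-\bt\|_\infty\gtrsim1\wedge\rho .
\]
\end{theorem}

If the data have already been collected by RR, the same methods remove the logarithmic gap of \citet{xu}. The logarithm is unnecessary for the $\ell_2$ loss and necessary for the $\ell_\infty$ loss.

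\begin{theorem}\label{rr}
Under Assumption \ref{A1}, with infima over estimators computed from the RR output,
\begin{align*}
\inf_{\widehat\bt}\sup_{\bt\in\bm\Theta}\frac1m\E_{\bt}\|\widehat\bt-\bt\|_2^2&\asymp1\wedge\frac1{N_{\rm RR}},\\
\inf_{\widehat\bt}\sup_{\bt\in\bm\Theta}\E_{\bt}\|\widehat\bt-\bt\|_\infty&\asymp1\wedge\sqrt{\frac{\log m}{N_{\rm RR}}}.
\end{align*}
\end{theorem}

\subsection{Exact Minimax Constant}\label{const}

Fix $F$ and $\kappa$, and let $\bar\epsilon=\max_l\epsilon_l$. We consider any sequence of problems along which
\begin{equation}\label{regime}
d\to\infty,\qquad d\bar\epsilon^{\,2}\to0,\qquad N\to\infty,\qquad \bar\epsilon^{\,2}\Big/\sum_l\epsilon_l^2\to0 .
\end{equation}
In words, each user compares each item many times, privacy noise dominates sampling noise, consistent estimation is possible, and no user dominates the sample. In this regime $N\sim d^2\sum_l\epsilon_l^2$. Define
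\begin{equation}\label{V}
b_i(\sigma,\bt)=\frac1m\sum_{j\prec_\sigma i}f(\theta_i-\theta_j),\qquad
V(\bt)=\min_\mu\frac1m\sum_{i=1}^m\frac1{\E_{\sigma\sim\mu}\,b_i(\sigma,\bt)^2},
\end{equation}
where $\mu$ ranges over distributions on permutations. The lower bound needs one more assumption.

\begin{assumption}[Positive definiteness]\label{A2}
Every matrix of the form $(f(x_i-x_j))_{i,j}$ is positive semidefinite.
\end{assumption}

The standard logistic, normal and Laplace densities have the positive integrable Fourier transforms $\pi t/\sinh(\pi t)$, $e^{-t^2/2}$ and $1/(1+t^2)$. Hence all three models of Section \ref{pre} satisfy Assumption \ref{A2}.

\begin{theorem}\label{exact}
Suppose that Assumption \ref{A1} and \eqref{regime} hold.
\begin{itemize}
\item[(a)] There are $\bm\epsilon$-private two-round protocols, in which each user speaks once using \eqref{count} or \eqref{bits}, and estimators $\widehat\bt$ such that
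\[
\sup_{\bt\in\bm\Theta}\Big\{\frac Nm\E_{\bt}\|\widehat\bt-\bt\|_2^2-V(\bt)\Big\}\le o(1).
\]
\item[(b)] Suppose also that Assumption \ref{A2} holds. Let $\bt^0\in\bm\Theta$ be any sequence, and let $r\to0$ with $Nr^2\to\infty$. Uniformly over $\bm\epsilon$-private protocols and estimators,
\[
\sup_{\bt\in\bm\Theta:\,\|\bt-\bt^0\|_\infty\le r}\frac Nm\E_{\bt}\|\widehat\bt-\bt\|_2^2\ge V(\bt^0)-o(1).
\]
\end{itemize}
Under both assumptions, with the infimum over all $\bm\epsilon$-private protocols and estimators,
\[
\inf\sup_{\bt\in\bm\Theta}\frac1m\E_{\bt}\|\widehat\bt-\bt\|_2^2=(1+o(1))\frac{\sup_{\bt\in\bm\Theta}V(\bt)}{m^2p^2\sum_l\epsilon_l^2}.
\]
\end{theorem}

To interpret $V$, let $c_m=m^{-3}\sum_{k<m}k^2$, which tends to $1/3$. Then
\begin{equation}\label{Vbounds}
\frac1{c_m\max_{i,j}f(\theta_i-\theta_j)^2}\le V(\bt)\le\frac1{c_m\min_{i,j}f(\theta_i-\theta_j)^2}.
\end{equation}
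The upper bound comes from the uniform $\mu$. The lower bound follows from $\sum_ib_i^2\le mc_m\max_{i,j}f(\theta_i-\theta_j)^2$ and the inequality between harmonic and arithmetic means. For closely matched items, meaning $\|\bt\|_\infty\to0$, we get $V(\bt)\to3/f(0)^2$. This is $48$ for the BTL model and $6\pi$ for the TM model.

By comparison, the RR output near $\bt=\bm0$ has Fisher information at most $(1+o(1))f(0)^2d\sum_l\epsilon_l^2$ per coordinate, by \eqref{rrinfo} below. Lemma \ref{Lvt} then shows that its minimax risk on a neighborhood of $\bm 0$ with $r\to0$ and $N_{\rm RR}r^2\to\infty$ is at least $(1-o(1))mp/3$ times the optimum.

The idea behind part (b) is as follows. The score that any private transcript carries from one user is a weighted vector of net wins in a fractional tournament. Under Assumption \ref{A2}, its relevant weighted norm cannot asymptotically exceed what a priority order produces (Lemma \ref{Ltour}).

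\subsection{Ranking Recovery}\label{rank}

Let $\theta^\star_{(1)}\ge\dots\ge\theta^\star_{(m)}$ be the ordered preferences. By Theorem \ref{upper}, with probability at least $1-2m^{-3}$, sorting $\widehat\bt$ recovers the top-$K$ set for every $K$ with $\theta^\star_{(K)}-\theta^\star_{(K+1)}\ge C\rho$. If all gaps are this large, it recovers the full ranking.

\newpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Summary and Open Questions}

Theorems \ref{upper}--\ref{rr} are non-asymptotic and need no connectivity condition on the comparison graphs. The gain over RR requires that a user's device process her answers together before releasing anything. Theorem \ref{exact} concerns squared error in the regime \eqref{regime}. We do not determine the constant when $d\epsilon_l^2$ tends to a positive limit, nor the constant for the $\ell_\infty$ loss. The minimization in \eqref{V} is convex but has $m!$ variables, and we make no claim about its computational cost. For closely matched items, the uniform distribution is asymptotically optimal by \eqref{Vbounds}.

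\section{Proofs}

We prove the theorems first. The auxiliary lemmas that they use are stated and proved in Section \ref{lemmas}.

\subsection{Notation}
\begin{itemize}
\item $v=F(\kappa)F(-\kappa)>0$, so that $F(x)\{1-F(x)\}\ge v$ on $[-\kappa,\kappa]$.
\item $\omega$ is the modulus of continuity of $f$ on $[-\kappa,\kappa]$. It is bounded, and $\omega(0+)=0$.
\item $\tau_l=\tanh(\epsilon_l/2)$, so that $N_{\rm RR}=d\sum_l\tau_l^2$.
\item $\bm\xi(\delta)=\bm U(\delta)-\bm\Psi(\bt^\star)$.
\item $\PP_{\bt}$ is the law of the transcript, and $\mathcal I_i(\bt)$ is its Fisher information for $\theta_i$. Here the likelihood is viewed as a translation-invariant function on $\mathbb R^m$.
\end{itemize}
For a uniformly random permutation and any $\bt\in\bm\Theta$, we will use
\begin{equation}\label{unif}
\E\, b_i(\sigma,\bt)^2\ge\{f_-(m-1)/(2m)\}^2\ge f_-^2/16 .
\end{equation}

\subsection{Proofs of the Theorems}

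\noindent\textbf{Proof of Theorem \ref{upper}.} Since $\bm\Theta\subset[-\kappa,\kappa]^m$, the final clipping does not increase any coordinate error, and it bounds each by $2\kappa$. By Lemma \ref{Linv}, it therefore suffices to bound $\overline{\bm U}-\bm\Psi(\bt^\star)$ in $\ell_2$ when $N\ge1$, and in $\ell_\infty$ when $\rho\le1$.

For $N\ge1$, Lemma \ref{Lconc} and $\Gamma(N^{-1/2})=1$ give
\begin{equation}\label{subexp}
\E\exp\{\sqrt N\,|\xi_i(N^{-1/2})|/16\}\le2e .
\end{equation}
Hence $\E\xi_i(N^{-1/2})^2\lesssim1/N$, which settles the case $\rho>1$.

Let $\rho\le1$, so that $N\ge1$. Lemma \ref{Lconc} and Markov's inequality give
\begin{equation}\label{tail}
\PP(|\xi_i(\rho)|>t\rho)\le2m^{1-t/16},\qquad t>0.
\end{equation}
By construction, $|\overline U_i-\Psi_i(\bt^\star)|\le|\xi_i(\rho)|+32\rho$. A union bound in \eqref{tail} with $t=80$ proves the probability statement. Integrating the union bound over $t\ge32$ proves the bound on the expected $\ell_\infty$ error. Projection onto an interval is $1$-Lipschitz, so we also have
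\[
|\overline U_i-\Psi_i(\bt^\star)|\le|\xi_i(N^{-1/2})|+(|\xi_i(\rho)|-32\rho)_+ .
\]
By \eqref{tail} and Lemma \ref{Lrates}, the second term has second moment at most
\[
\rho^2\int_0^\infty4t\,m^{-1-t/16}\,dt=\frac{1024\rho^2}{m\log^2m}\lesssim\frac1N .
\]
This proves the $\ell_2$ bound. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{lower}.} Lemma \ref{Lfisher} gives $\mathcal I_i\lesssim N$ on $\bm\Theta$. Lemma \ref{Lvt}, with center $\bm0$ and $s=\kappa/2$, then bounds the mean squared error below by $c/(N+1)$.

For the $\ell_\infty$ loss we use Theorem 2.5 of \citet{tsy} with $\alpha=1/16$. It implies the following. Suppose that $m\ge3$, that $\bt^{(0)},\dots,\bt^{(m)}$ have pairwise distances at least $2s$, and that $\KL(\PP_{\bt^{(k)}}\|\PP_{\bt^{(0)}})\le(\log m)/16$ for all $k$. Then every estimator has error at least $s$ with probability at least $1/4$ at one of these points.

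Take $\bt^{(0)}=\bm0$ and $\bt^{(k)}=\delta\bm P\bm e_k$, where $\delta=c(1\wedge\rho)$ and $c\le1\wedge\kappa$. These points lie in $\bm\Theta$ and are at least $\delta/2$ apart in $\ell_\infty$. By Lemmas \ref{Lkl} and \ref{Lrates}, the divergences are at most $C\Gamma(\delta)\le Cc\log m$. A small enough $c$ completes the proof. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{rr}.} The flipped answer $\widetilde y_{ij}^{(l)}$ has mean $1/2+\tau_lG(\theta_i-\theta_j)$. Hence
\[
U_i=N_{\rm RR}^{-1}\sum_l\tau_l\sum_{j\ne i}a_{ij}^{(l)}(\widetilde y_{ij}^{(l)}-1/2)
\]
has mean $\Psi_i(\bt)$ and variance at most $1/(4N_{\rm RR})$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
\[
\E\exp\{sN_{\rm RR}(U_i-\Psi_i(\bt))\}\le\exp(s^2N_{\rm RR}/4),\qquad|s|\le1 .
\]
If $s=\sqrt{\log m/N_{\rm RR}}\le1$, it follows that $\E\|\bm U-\bm\Psi(\bt)\|_\infty\le\log(2m)/(sN_{\rm RR})+s/4\lesssim s$. By Lemma \ref{Linv}, the clipped version of $\bt[\bm U]$ attains both upper bounds.

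For the lower bounds, direct calculation for Bernoulli variables gives
\begin{equation}\label{rrinfo}
\mathcal I_i(\bt)=\sum_l\sum_{j\ne i}\frac{p\,\tau_l^2f(\theta_i-\theta_j)^2}{1/4-\tau_l^2G(\theta_i-\theta_j)^2}\le\frac{f_+^2}{v}N_{\rm RR}.
\end{equation}
Also $\KL(\mathrm{Bern}(1/2+x)\|\mathrm{Bern}(1/2))\le4x^2$, so $\KL(\PP_{\delta\bm P\bm e_k}\|\PP_{\bm0})\le4f_+^2N_{\rm RR}\delta^2$ for $\delta\le\kappa$. Now repeat the proof of Theorem \ref{lower} with these two bounds and $\delta=c(1\wedge\sqrt{\log m/N_{\rm RR}})$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{exact}(a).} Fix $\eta\in(0,1/2)$. Constants $C_\eta$ may depend on $\eta$. All bounds are uniform in the true parameter $\bt\in\bm\Theta$.

\smallskip\noindent\textbf{Step 1. The pilot round.} Let $\mathcal U_0$ be the shortest initial segment of users that carries at least a fraction $\eta$ of $\sum_l\epsilon_l^2$, and let $\mathcal U_1$ be the remaining users. By \eqref{regime},
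\[
N_0:=\sum_{l\in\mathcal U_0}n_l\sim\eta N,\qquad N_1:=d^2\sum_{l\in\mathcal U_1}\epsilon_l^2\sim(1-\eta)N .
\]
The users in $\mathcal U_0$ apply \eqref{count}. Compute $\bt[\bm U(N_0^{-1/2})]$ from their messages alone, and let $\widetilde\bt$ be the point of $\bm\Theta$ closest to it in $\ell_4$. This projection at most doubles the $\ell_4$ error. Put
\[
\bD=\bt-\widetilde\bt,\qquad\omega_{ij}=\omega(|\Delta_i-\Delta_j|),\qquad D_i=\frac1m\sum_j|\Delta_i-\Delta_j| .
\]
By \eqref{subexp} and Lemma \ref{Linv} with $q=4$, we have $\E\|\bD\|_4^4\le C_\eta m/N^2$. Consequently,
\begin{equation}\label{pilot}
\frac1m\sum_i\E D_i^4\le\frac1{m^2}\sum_{i,j}\E(\Delta_i-\Delta_j)^4\le\frac{C_\eta}{N^2},\qquad\frac1{m^2}\sum_{i,j}\E\omega_{ij}^4=o(1).
\end{equation}
The last claim follows from Markov's inequality, because $\omega$ is bounded and $\omega(0+)=0$.

\smallskip\noindent\textbf{Step 2. The second round.} Define $V_\eta$ as in \eqref{V}, but minimize only over mixtures $\mu=(1-\eta)\mu'+\eta\,\mathrm{Unif}$. Taking $\mu'$ optimal in \eqref{V} shows that $V_\eta\le V/(1-\eta)$. For these mixtures, $\E_\mu b_i^2\ge\eta f_-^2/16$ by \eqref{unif}. Also $|b_i(\sigma,\widetilde\bt)^2-b_i(\sigma,\bt)^2|\le2f_+m^{-1}\sum_j\omega_{ij}$. Therefore
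\begin{equation}\label{Vcont}
\E V_\eta(\widetilde\bt)\le V_\eta(\bt)+\frac{C_\eta}{m^2}\sum_{i,j}\E\omega_{ij}\le\frac{V(\bt)}{1-\eta}+o(1).
\end{equation}
Let $\mu$ be a measurably chosen minimizer for $V_\eta(\widetilde\bt)$. The users in $\mathcal U_1$ apply \eqref{bits} with $\widetilde\bt$ and $\mu$. The protocol is private by Lemma \ref{Lpriv}.

Define matrices $\bm M_\sigma$ and $\bm J$ by
\begin{equation}\label{MJ}
(\bm M_\sigma\bm x)_i=\frac1m\sum_{j\prec_\sigma i}f(\widetilde\theta_i-\widetilde\theta_j)(x_i-x_j),\qquad\bm J=\E_{\sigma\sim\mu}\bm M_\sigma^T\bm M_\sigma .
\end{equation}
Let $\bm h^{(l)}$ be the mean that $\bm\beta^{(l)}$ would have, given $\widetilde\bt$ and $\sigma_l$, if the answers of user $l$ followed the parameter $\widetilde\bt$. This mean averages over her design, answers and noise, so the analyst knows it. The estimator is
\[
\widehat\bt=\widetilde\bt+\frac d{N_1}\sum_{l\in\mathcal U_1}\epsilon_l\,\bm J^+\bm M_{\sigma_l}^T(\bm\beta^{(l)}-\bm h^{(l)}).
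\]

\smallskip\noindent\textbf{Step 3. The bias.} Let $\bm\chi^{(l)}=\E(\bm\beta^{(l)}-\bm h^{(l)}\mid\widetilde\bt,\sigma_l)$. Lemma \ref{Lbits} shows that
\begin{equation}\label{chi}
|\chi_i^{(l)}|\le\epsilon_ld\,f_+D_i,\qquad\Big|\frac{\chi_i^{(l)}}{\epsilon_ld}-(\bm M_{\sigma_l}\bD)_i\Big|\le R_i,
\end{equation}
where
\[
R_i=\frac1m\sum_j\omega_{ij}|\Delta_i-\Delta_j|+f_+\bar\epsilon(1+\sqrt d)D_i+f_+^2\bar\epsilon d\,D_i^2 .
\]
Apply Jensen's inequality, the Cauchy--Schwarz inequality and \eqref{pilot} to the three terms. This gives
\[
\frac1m\E\|\bm R\|_2^2\le\frac{C_\eta}N\Big\{o(1)+\bar\epsilon^{\,2}(1+d)+\frac{\bar\epsilon^{\,2}d^2}N\Big\}=o(1/N),
\]
by \eqref{regime}. By Lemma \ref{LJ}, $\bm J^+\bm J\bD=\bD$ and $\|\bm J^+\bm M_\sigma^T\|\le C_\eta$. Since $\sum_{l\in\mathcal U_1}\epsilon_l^2d^2=N_1$, we obtain
\[
\|\E(\widehat\bt\mid\widetilde\bt)-\bt\|_2\le C_\eta\|\bm R\|_2 .
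\]

\smallskip\noindent\textbf{Step 4. The variance.} Given $\widetilde\bt$, the summands in $\widehat\bt$ are independent. Given $\sigma_l$ as well, the coordinates of $\bm\beta^{(l)}$ depend on disjoint sets of pairs. They are therefore independent, and their variances are at most one. It follows that
\begin{align*}
\E\big\{\|\bm J^+\bm M_{\sigma_l}^T(\bm\beta^{(l)}-\bm h^{(l)})\|_2^2\,\big|\,\widetilde\bt\big\}
&\le\E_{\sigma\sim\mu}\|\bm J^+\bm M_\sigma^T\|_F^2+C_\eta\epsilon_l^2d^2\|\bm D\|_2^2\\
&=\tr\bm J^++C_\eta\epsilon_l^2d^2\|\bm D\|_2^2 .
\end{align*}
Adding the conditional variance and the squared conditional bias yields
\[
\frac1m\E\|\widehat\bt-\bt\|_2^2\le\frac{\E\tr\bm J^+}{mN_1}+C_\eta\frac{\bar\epsilon^{\,2}d^2}{N_1}\cdot\frac{\E\|\bm D\|_2^2}m+C_\eta\frac{\E\|\bm R\|_2^2}m .
\]
The last two terms are $o(1/N)$. Lemma \ref{LJ} gives $m^{-1}\tr\bm J^+\le V_\eta(\widetilde\bt)+C_\eta/\sqrt m$, and $m\ge d\to\infty$. Together with \eqref{Vcont}, this shows that
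\[
\frac Nm\E\|\widehat\bt-\bt\|_2^2\le\frac{V(\bt)}{(1-\eta)^2}+o(1).
\]
Since $V$ is bounded, letting $\eta\to0$ slowly enough proves (a). \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{exact}(b).} Write $V=V(\bt^0)$, and note that $V\asymp1$ by \eqref{Vbounds}. Let $\mu$ attain the minimum in \eqref{V} at $\bt^0$. Put $w_i=\{\E_\mu b_i(\sigma,\bt^0)^2\}^{-2}$, so that $\sum_i\sqrt{w_i}=mV$. The derivative of the objective from $\mu$ toward any point mass is nonnegative. This gives the first of the inequalities
\begin{equation}\label{foc}
\max_\sigma\sum_iw_i\,b_i(\sigma,\bt^0)^2\le mV,\qquad\sum_iw_i\le Cm .
\end{equation}
The second follows by averaging the first over uniform $\sigma$ and using \eqref{unif}.

Apply Lemma \ref{Lvt} with $s=r/4$ and center $(1-2s/\kappa)\bt^0$. Every $\bt$ in the support of the prior has range at most $(\kappa-2s)+2s$ and satisfies $\|\bt-\bt^0\|_\infty\le4s=r$. For such $\bt$,
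\[
f(\theta_i-\theta_j)\le\{1+\omega(2r)/f_-\}\,f(\theta_i^0-\theta_j^0).
\]
The score formula \eqref{scoreform} and Lemma \ref{Ltour} therefore give, uniformly over protocols and over these $\bt$,
\[
\sum_iw_i\mathcal I_i(\bt)\le(1+o(1))\sum_l(e^{\epsilon_l}-1)^2\,md^2\big(\sqrt V+C/\sqrt d\big)^2=(1+o(1))NmV .
\]
Let $\overline{\mathcal I}_i$ be the prior mean of $\mathcal I_i$. By the Cauchy--Schwarz inequality, \eqref{foc} and $Ns^2\to\infty$,
\[
\sum_i\frac1{\overline{\mathcal I}_i+\pi^2/s^2}\ge\frac{(\sum_i\sqrt{w_i})^2}{\sum_iw_i(\overline{\mathcal I}_i+\pi^2/s^2)}\ge(1-o(1))\frac{mV}N .
\]
Lemma \ref{Lvt} now proves (b). The last assertion of the theorem follows from (a) and (b) by choosing $\bt^0$ with $V(\bt^0)\ge\sup_{\bm\Theta}V-o(1)$. \qed

\subsection{Proofs of the Lemmas}\label{lemmas}

\noindent\textbf{Proof of Lemma \ref{Lpriv}.} Changing one answer of user $l$ moves two of the sums in \eqref{count} by one each, and both carry Laplace noise of scale $2/\epsilon_l$. In \eqref{bits} it moves one sum by one, and that sum carries noise of scale $1/\epsilon_l$. In either case the joint density of the noisy sums changes by a factor of at most $e^{\epsilon_l}$. Taking signs is post-processing. The conditional laws of the other users' messages, given the earlier messages, are unchanged. \qed

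\medskip
\noindent\textbf{Proof of Lemma \ref{Lrates}.} The first claim holds term by term. At $\delta=N^{-1/2}$ we have $n_l\delta^2\le\sqrt{n_l}\,\delta\le(1+d)\epsilon_l\delta$, so $\Gamma(\delta)=1$. Since $\log m\ge1$, the first claim gives $\Gamma(\log m/\sqrt N)\ge\log m$. Together with $\Gamma(\delta)\le N\delta^2$, this proves the two bounds on $\rho$. Finally, $\tau_l\le1\wedge\epsilon_l$ gives $n_l\ge d\tau_l^2$. It also gives $\Gamma(\delta)\ge N_{\rm RR}\delta^2$ for $\delta\le1$, and we take $\delta=1\wedge\rho$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{Linv}.} Let $H$ be a primitive of $G$. Then $\bm\Psi$ is the gradient of $m^{-1}\sum_{i<j}H(\theta_i-\theta_j)$ and takes values in $\bm1^\perp$. Since $G'\ge f_-$, this function is strongly convex on $\bm1^\perp$. Subtracting $\bm U^T\bt$ and minimizing over $\bm1^\perp$ gives existence and uniqueness.

Let $\bm x=\bt[\bm U]-\bt$ and $\bm u=\bm P(\bm U-\bm\Psi(\bt))$. By the mean value theorem, $u_i=m^{-1}\sum_jc_{ij}(x_i-x_j)$ with $c_{ij}=c_{ji}\ge f_-$. For finite $q$, put $\phi_i=|x_i|^{q-1}\sgn(x_i)$, which is increasing in $x_i$. Since $\bm1^T\bm x=0$,
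\[
\bm\phi^T\bm u=\frac1m\sum_{i<j}c_{ij}(x_i-x_j)(\phi_i-\phi_j)\ge\frac{f_-}m\sum_{i<j}(x_i-x_j)(\phi_i-\phi_j)=f_-\|\bm x\|_q^q .
\]
H\"older's inequality gives $f_-\|\bm x\|_q\le\|\bm u\|_q\le2\|\bm U-\bm\Psi(\bt)\|_q$. Letting $q\to\infty$ covers the remaining case. \qed

\begin{lemma}\label{Lconc}
For $0<\delta\le1$ and $i\in[m]$, we have $\E\exp\{\pm\Gamma(\delta)\xi_i(\delta)/(16\delta)\}\le e^{\Gamma(\delta)}$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{Lconc}.} Write $z_i^{(l)}=X+W$, where $W$ is the noise term in \eqref{count}. The summands of $X$ are independent, lie in $[-1/2,1/2]$, and have variance at most $p/4$. So $\log\E e^{s(X-\E X)}\le ds^2/4$ for $|s|\le1$. For $|s|\le\epsilon_l/4$,
\[
\E e^{sW}=1+\PP(d_i^{(l)}>0)\frac{4s^2/\epsilon_l^2}{1-4s^2/\epsilon_l^2}\le\exp\Big\{\frac{16(1\wedge d)s^2}{3\epsilon_l^2}\Big\}.
\]
Note that $d\le d^2/n_l$ and $(1\wedge d)/\epsilon_l^2\le2d^2/n_l$. The Cauchy--Schwarz inequality then gives
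\[
\log\E\exp\{s(z_i^{(l)}-\E z_i^{(l)})\}\le22s^2d^2/n_l,\qquad|s|\le(1\wedge\epsilon_l)/8 .
\]
We apply this with $s=\pm u_l\delta/(16d)$, where $u_l=u_l(\delta)$. To see that this is allowed, note first that $u_l\delta\le n_l\le d$. If $d\ge1$, then $u_l\delta\le(1+d)\epsilon_l\le2d\epsilon_l$. If $d<1$, then $u_l\delta\le d\min\{1,2\epsilon_l^2\}\le2d\epsilon_l$.

Now sum over the independent users. Since $u_l\le n_l$ and $\delta^2\sum_lu_l=\Gamma(\delta)$, the logarithm of the expectation in the lemma is at most $22\Gamma(\delta)/256$. \qed

\begin{lemma}\label{Lfisher}
The transcript of an $\bm\epsilon$-private protocol has a density of the form $\prod_lQ_l(t;\bt)$. For $\bt\in\bm\Theta$, the scores $S_{l,i}=\partial\log Q_l/\partial\theta_i$ satisfy
\begin{equation}\label{scoreform}
S_{l,i}=(e^{\epsilon_l}-1)\sum_{j\ne i}a_{ij}^{(l)}f(\theta_i-\theta_j)\,g_{ij}^{(l)},\qquad g_{ij}^{(l)}=-g_{ji}^{(l)}\in[-1,1],
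\end{equation}
where $g^{(l)}$ may depend on $t$ and $\bt$. Moreover, $\E S_{l,i}=0$ and $\mathcal I_i(\bt)=\sum_l\E S_{l,i}^2\lesssim N$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{Lfisher}.} Each message kernel is dominated by its average over the finitely many possible answer vectors of the speaker. Let $\nu$ be the law of the transcript generated by these averaged kernels. Group the densities of the messages by speaker. The density of $T$ given $\bm y$, with respect to $\nu$, is then $\prod_lq_l(t\mid\bm y^{(l)})$, where $q_l$ depends on $\bm y^{(l)}$ only through the answers that user $l$ holds.

By Definition \ref{priv}, outside a $\nu$-null set this product is either zero for all $\bm y$ or positive for all $\bm y$. We discard transcripts of the first kind. For the others, changing one answer changes $q_l$ by a factor of at most $e^{\epsilon_l}$.

Put $Q_l(t;\bt)=\E_{\bt}\,q_l(t\mid\bm y^{(l)})$, with $t$ fixed. For $i<j$, let $F_{ij}=F(\theta_i-\theta_j)$. We can write $Q_l=F_{ij}Q^1+(1-F_{ij})Q^0$, where $Q^b$ is the same expectation with $y_{ij}^{(l)}=b$. We have $|\log(Q^1/Q^0)|\le a_{ij}^{(l)}\epsilon_l$, and hence
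\[
\Big|\frac{\partial\log Q_l}{\partial F_{ij}}\Big|=\frac{|Q^1-Q^0|}{Q_l}\le a_{ij}^{(l)}(e^{\epsilon_l}-1).
\]
The chain rule gives \eqref{scoreform}.

The identity $\int\prod_lQ_l(t;\bt_l)\,d\nu=1$ holds even when the users have different parameters $\bt_l$. The integrand is a finite mixture with continuously differentiable weights, so we may differentiate under the integral. Differentiating in the parameter of one user gives $\E S_{l,i}=0$. Differentiating in those of two users gives $\E S_{l,i}S_{k,i}=0$ for $k\ne l$. Thus $\mathcal I_i=\sum_l\E S_{l,i}^2$.

Finally, $S_{l,i}$ is the conditional mean, given $T$, of the score of the answers held by user $l$. So $\E S_{l,i}^2\le df_+^2/v$. If $\epsilon_l\le1$, then \eqref{scoreform} also gives
\[
\E S_{l,i}^2\le4f_+^2\epsilon_l^2\,\E(d_i^{(l)})^2\le4f_+^2\epsilon_l^2d(1+d).
\]
Hence $\E S_{l,i}^2\lesssim n_l$ in all cases. \qed

\begin{lemma}\label{Lkl}
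For every $\bm\epsilon$-private protocol, $k\in[m]$ and $0<\delta\le1\wedge\kappa$, we have $\KL(\PP_{\delta\bm P\bm e_k}\|\PP_{\bm0})\lesssim\Gamma(\delta)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{Lkl}.} The $l$-th term of $\Gamma(\delta)$ is
\[
\gamma_l=\min\{d\delta^2,\ d(1+d)\epsilon_l^2\delta^2,\ (1+d)\epsilon_l\delta\}.
\]
Let $\mathcal H=\{l:\gamma_l<d\delta^2\}$. Every $l\in\mathcal H$ has $\epsilon_l<1$. Let $Y$ consist of $\bm a$ and the answers held by users outside $\mathcal H$. The divergence between the two laws of $Y$ is at most $4f_+^2\sum_{l\notin\mathcal H}\gamma_l$. By the chain rule, it remains to bound the expected divergence between the laws of $T$ given $Y$.

Given $Y$, the likelihood ratio of $T$ is $\prod_{l\in\mathcal H}\Lambda_l$, where $\Lambda_l=Q_l(T;\delta\bm P\bm e_k)/Q_l(T;\bm0)$. Integrating \eqref{scoreform} along the $k$-th coordinate gives
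\[
|\log\Lambda_l|\le x_l:=2f_+\epsilon_ld_k^{(l)}\delta .
\]
Under interaction the $\Lambda_l$ need not be independent. However, $\E_{\bm0}(\prod_{l\in A}\Lambda_l\mid Y)=1$ for every $A\subset\mathcal H$, because this product is the likelihood ratio when only the users in $A$ change parameter.

We now use a chord bound, as in \citet{azuma}. The inequality $(\Lambda_l-e^{-x_l})(\Lambda_l-e^{x_l})\le0$ says that $\Lambda_l^2\le2\Lambda_l\cosh x_l-1$. Multiplying over $l$ and expanding gives
\[
\E_{\bm0}\Big(\prod_{l\in\mathcal H}\Lambda_l^2\,\Big|\,Y\Big)\le\prod_{l\in\mathcal H}(2\cosh x_l-1)\le\exp\Big\{\sum_{l\in\mathcal H}(x_l\wedge x_l^2)\Big\}.
\]
By Jensen's inequality, the conditional divergence is at most the logarithm of the left side. Its expectation is therefore at most $\sum_{l\in\mathcal H}(\E x_l\wedge\E x_l^2)\lesssim\sum_{l\in\mathcal H}\gamma_l$. \qed

\medskip
The next lemma is the van Trees inequality \citep{gill}, adapted to the constraint $\bm1^T\bt=0$.

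\begin{lemma}\label{Lvt}
Suppose that $\bt^c+\bm P\bm h\in\bm\Theta$ for all $\bm h\in[-s,s]^m$. Draw $\bm h$ from the density $\lambda(\bm h)=\prod_is^{-1}\cos^2\{\pi h_i/(2s)\}$ on this cube, and set $\bt=\bt^c+\bm P\bm h$. Every estimator computed from an $\bm\epsilon$-private transcript satisfies
\[
\E(\widehat\theta_i-\theta_i)^2\ge\frac{(1-1/m)^2}{\E\,\mathcal I_i(\bt)+\pi^2/s^2}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{Lvt}.} By translation invariance, the derivative in $h_i$ of the joint log density of $(\bm h,T)$ is $Z_i=\sum_lS_{l,i}+\partial_i\log\lambda$. Its second moment is $\E\,\mathcal I_i(\bt)+\pi^2/s^2$. We may assume that the left side is finite. Since $\lambda$ vanishes on the boundary, integration by parts gives $\E(\widehat\theta_i-\theta_i)Z_i=\partial\theta_i/\partial h_i=1-1/m$. Now apply the Cauchy--Schwarz inequality. \qed

\begin{lemma}\label{Ltour}
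Suppose that Assumptions \ref{A1} and \ref{A2} hold and that positive weights $w_i$ satisfy \eqref{foc}. Let $f_{ij}=f(\theta_i^0-\theta_j^0)$, let $(a_{ij})$ be the design of one user, and let
\[
Z^2=\sup_g\sum_iw_i\Big(\sum_{j\ne i}a_{ij}f_{ij}g_{ij}\Big)^2,
\]
where $g$ ranges over antisymmetric matrices with entries in $[-1,1]$. Then
\[
\E Z^2\le md^2\big(\sqrt V+C/\sqrt d\big)^2 .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{Ltour}.} Let $\mathcal E=\{\bm x:\sum_ix_i^2/w_i\le1\}$. By duality,
\[
Z=\sup_{\bm x\in\mathcal E}\sup_g\sum_{i<j}a_{ij}f_{ij}g_{ij}(x_i-x_j)=\sup_{\bm x\in\mathcal E}\sum_{i<j}a_{ij}f_{ij}|x_i-x_j| .
\]
We split $a_{ij}=p+(a_{ij}-p)$ and bound the two parts separately.

\smallskip\noindent\textbf{Step 1. The mean design.} Let $\varphi_t(x)=\sgn(x)\mathbf 1\{|x|>t\}$. Considering equal and opposite signs shows that
\[
|x-x'|=(|x|\vee|x'|)-\int_0^\infty\varphi_t(x)\varphi_t(x')\,dt .
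\]
The integral is the classical positive definite kernel $(|x+x'|-|x-x'|)/2$; see \citet{buja}. By Assumption \ref{A2}, $\sum_{i,j}f_{ij}\varphi_t(x_i)\varphi_t(x_j)\ge0$ for every $t$. Separating the diagonal and integrating over $t$ gives
\[
\sum_{i<j}f_{ij}|x_i-x_j|\le\sum_{i<j}f_{ij}(|x_i|\vee|x_j|)+\frac{f(0)}2\|\bm x\|_1 .
\]
Let $\sigma$ order the items by increasing $|x_i|$. The first sum on the right then equals $m\sum_i|x_i|\,b_i(\sigma,\bt^0)$. For $\bm x\in\mathcal E$, the Cauchy--Schwarz inequality and \eqref{foc} bound it by $m\sqrt{mV}$, and bound $\|\bm x\|_1$ by $C\sqrt m$. Thus
\begin{equation}\label{meanpart}
\sup_{\bm x\in\mathcal E}\,p\sum_{i<j}f_{ij}|x_i-x_j|\le d\sqrt{mV}+Cp\sqrt m .
\end{equation}

\smallskip\noindent\textbf{Step 2. The fluctuation.} Let $\varsigma_{ij}$, $i<j$, be independent uniform signs, and put $\varsigma_{ji}=-\varsigma_{ij}$. The contraction principle \citep[Theorem 4.12]{lt} implies that, for any bounded set $A$ of vectors indexed by pairs $e$,
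\[
\E\sup_{\bm t\in A}\Big|\sum_e\varsigma_e|t_e|\Big|^2\le4\,\E\sup_{\bm t\in A}\Big|\sum_e\varsigma_et_e\Big|^2 .
\]
Symmetrization, followed by this inequality conditionally on the design, gives
\begin{align*}
\E\sup_{\bm x\in\mathcal E}\Big|\sum_{i<j}(a_{ij}-p)f_{ij}|x_i-x_j|\Big|^2
&\le16\,\E\sup_{\bm x\in\mathcal E}\Big|\sum_{i<j}\varsigma_{ij}a_{ij}f_{ij}(x_i-x_j)\Big|^2\\
&=16\sum_iw_i\,\E\Big(\sum_{j\ne i}\varsigma_{ij}a_{ij}f_{ij}\Big)^2\le Cmd .
\end{align*}
Combine this with \eqref{meanpart} by Minkowski's inequality, and use $p\le\sqrt d$. \qed

\begin{lemma}\label{Lbits}
In the proof of Theorem \ref{exact}(a), the bounds \eqref{chi} hold.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{Lbits}.} Fix $\widetilde\bt$, $\sigma_l$ and $i$. Write $F_{ij}=F(\theta_i-\theta_j)$ and $\widetilde F_{ij}=F(\widetilde\theta_i-\widetilde\theta_j)$. We have $\E\sgn(x+\zeta/\epsilon_l)=\epsilon_l\int_0^xe^{-\epsilon_l|u|}\,du$. Change the success probabilities of the answers in the $i$-th sum of \eqref{bits} from $\widetilde F_{ij}$ to $F_{ij}$, one $j$ at a time. The resulting telescoping sum is
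\[
\chi_i^{(l)}=\epsilon_lp\sum_{j\prec_{\sigma_l}i}(F_{ij}-\widetilde F_{ij})\,\alpha_j,\qquad
\alpha_j=\E\int_0^1e^{-\epsilon_l|X_j+u-\widetilde F_{ij}|}\,du .
\]
Here $X_j$ is the sum of the terms other than the $j$-th, under the intermediate law at that step. These terms are independent and have second moments at most $p$. The $k$-th has mean $0$ or $p(F_{ik}-\widetilde F_{ik})$. Hence $\E|X_j|\le\sqrt d+f_+dD_i$, and
\[
0\le\alpha_j\le1,\qquad1-\alpha_j\le\bar\epsilon\,(1+\sqrt d+f_+dD_i).
\]
Both bounds in \eqref{chi} now follow from $m^{-1}\sum_j|F_{ij}-\widetilde F_{ij}|\le f_+D_i$ and
\[
|F_{ij}-\widetilde F_{ij}-f(\widetilde\theta_i-\widetilde\theta_j)(\Delta_i-\Delta_j)|\le\omega_{ij}|\Delta_i-\Delta_j| ,
\]
which hold because $\bt$ and $\widetilde\bt$ both lie in $\bm\Theta$. \qed

\begin{lemma}\label{LJ}
The matrices in \eqref{MJ} satisfy $\|\bm M_\sigma\|\le2f_+$, $\bm J^+\bm J=\bm P$, $\|\bm J^+\|\le C_\eta$ and $\tr\bm J^+\le mV_\eta(\widetilde\bt)+C_\eta\sqrt m$.
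\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LJ}.} Write $\bm M_\sigma=\bm B_\sigma-\bm K_\sigma$, where $\bm B_\sigma$ is diagonal with entries $b_i(\sigma,\widetilde\bt)\in[0,f_+]$. The entries of $\bm K_\sigma$ lie in $[0,f_+/m]$, so $\|\bm K_\sigma\|_F\le f_+$. This proves the first claim. With $\bm S=\E_\mu\bm B_\sigma^2$, it also gives $\|\bm J-\bm S\|_F\le3f_+^2$.

For uniform $\sigma$ and $\bm x\perp\bm1$,
\[
\bm x^T(\E\bm M_\sigma)\bm x=\frac1{2m}\sum_{i<j}f(\widetilde\theta_i-\widetilde\theta_j)(x_i-x_j)^2\ge\frac{f_-}2\|\bm x\|_2^2 .
\]
Since $\mu\ge\eta\,\mathrm{Unif}$, Jensen's inequality gives $\bm x^T\bm J\bm x\ge\eta f_-^2\|\bm x\|_2^2/4$. Together with $\bm J\bm1=\bm0$, this proves the second and third claims.

Let $\bm J_1=\bm J+\bm1\bm1^T/m$. Then $\|\bm J_1^{-1}\|\le C_\eta$, and $\|\bm S^{-1}\|\le C_\eta$ by \eqref{unif}. Therefore
\begin{align*}
\tr\bm J^+\le\tr\bm J_1^{-1}&=\tr\bm S^{-1}+\tr\{\bm J_1^{-1}(\bm S-\bm J_1)\bm S^{-1}\}\\
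&\le\tr\bm S^{-1}+C_\eta\sqrt m\,(3f_+^2+1).
\end{align*}
By the choice of $\mu$, we have $\tr\bm S^{-1}=mV_\eta(\widetilde\bt)$. \qed

\end{document}
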